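# AN ELEMENTARY PROOF OF CHAIN COLLAPSE IN DEEP LINEAR NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof that the stable routing states of a balanced, equal-depth scalar network are exactly the product flows on complete layers. Instability of every other fixed point follows from one straight line along which the potential is constant. Stability of product flows, including those on the boundary, follows from an explicit Lyapunov function. The original proof uses a spectral theory of path covariances, two Markov path laws, and the Łojasiewicz gradient inequality. Ours replaces these with a fact about semidefinite matrices, Cauchy–Schwarz, and the arithmetic–geometric mean inequality.

## 1 INTRODUCTION

When routes through a network share trainable edges, learning can keep some together and suppress the rest. *The Dynamics of Routing in Deep Linear Networks* (Anonymous, 2026; henceforth DR) determines which combinations can persist. Its main classification, Theorem 1, says that a routing fixed point is stable exactly when consecutive layers are independent. We ask how little machinery this conclusion needs.

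We show that each direction has a direct explanation. At a fixed point, moving capacity among the vertices of one layer changes neither the output nor the norm. If the next layer depends on this one, the move breaks balance, which forces an expanding direction. Near a product flow, a missing edge may slow the growth of the output, but it also drains a dormant vertex. The two terms cancel in our estimates, leaving a Lyapunov function.

We prove every clause of the classification and use no lemma of DR. Its separate results on convergence of arbitrary trajectories are neither used nor reproved.

## 2 ROUTING ON LAYERED GRAPHS

Consider a finite simple directed acyclic graph with one source and one sink. Assume that each edge belongs to a source-to-sink path and that all such paths have $m$ edges. The vertices then form layers $\mathcal V_0,\dots,\mathcal V_m$; those other than the source and sink are *hidden*. A *pair* $pq$ consists of $p\in\mathcal V_{\ell-1}$ and $q\in\mathcal V_\ell$ for some $\ell$. A *gap* is a pair that is not an edge.

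The routing polytope $\mathcal S$ consists of the nonnegative unit flows $s$: inflow equals outflow at hidden vertices (*balance*), and the source has outflow one. We put $s_{pq}=0$ on gaps. The *mass* $\mu_v$ is the flow through $v$, so masses sum to one in each layer.

**Dynamics.** With weights $x_e=\sqrt{s_e}$, define productivity and usage by

$$
\Phi=\sum_P\prod_{e\in P}x_e,\qquad u_e=\frac{x_e}{\Phi}\frac{\partial\Phi}{\partial x_e},
$$

where $P$ ranges over source-to-sink paths. Every unit flow is positive along some path, so $\Phi>0$ on $\mathcal S$. The routing dynamics, whose time $t$ is the logarithm of the capacity scale, are

$$
2\dot x=\frac{\nabla_x\Phi}{\Phi}-x,\qquad\text{and hence}\qquad \dot s=u-s. \tag{1}
$$

Usage is a weighted average of path indicators, so **$u$ is a unit flow even when $s$ is not**. Also $\dot x_e\ge0$ whenever $x\ge 0$ and $x_e=0$. The compact set $\mathcal S$ is therefore forward invariant.

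As in DR, a *fixed point* is a state with $u=s$. It is *stable* if it is Lyapunov stable under the weight equation in (1), against all perturbations in $\mathcal S$, including those that activate new edges. Its *active face* consists of the states with the same edge support $H$. An *expanding direction* is an eigenvector, with positive eigenvalue, of the Jacobian of $u-s$ on the tangent space of that face.

**Product states.** We call $s$ a *product state* if

$$
\boxed{s_{pq}=\mu_p\mu_q\quad\text{for every pair }pq.} \tag{2}
$$

Since gaps count as pairs, (2) includes the requirement that all vertices of positive mass in consecutive layers be joined. The free energy of DR is half the total mutual information between consecutive layers:

$$
\mathcal F=\frac12\sum_{pq\in H}s_{pq}\log\frac{s_{pq}}{\mu_p\mu_q}.
$$

*Twin aggregation* merges vertices of the support that have the same predecessors and successors.

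**Theorem 1** (Chain collapse; DR, Theorem 1)**.** *The stable fixed points are exactly the product states. They satisfy $\mathcal F=0$ and $\Phi=1$, and twin aggregation turns each into a chain. At any other fixed point, the active face contains an expanding direction.*

Appendix C deduces the theorem from the next two propositions.

## 3 FROM IMBALANCE TO INSTABILITY

**Proposition 1** (Expanding direction)**.** *A fixed point that violates (2) has an expanding direction.*

The idea is to allow perturbations that break balance. Fixed points are unconstrained critical points, on their support, of the potential $2\log\Phi-\sum_es_e$. A path meets exactly two edges at a given hidden layer, and their two square roots multiply to a linear factor. The potential is consequently constant along the line that shifts the layer's capacity toward one vertex $p$. The direction $\xi$ of this line satisfies

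$$
\boxed{\text{inflow minus outflow of }\xi\text{ at }q=s_{pq}-\mu_p\mu_q}
$$

at each hidden vertex $q$ of the next layer. If the Hessian were negative semidefinite, $\xi$ would lie in its kernel. But kernel vectors are balanced, because usage is always balanced. Appendix A gives the proof.

## 4 DORMANT MASS AND STABILITY

Product states maximize $\Phi$, but they can form continuous families. Monotonicity of $\Phi$ alone does not prevent a trajectory from drifting along a family, so we control the vertex masses directly.

Fix a product state $s^\star$ with masses $\mu^\star$, and call $v$ *dormant* if $\mu_v^\star=0$. For $s\in\mathcal S$, define

$$
D=\sum_{v\text{ dormant}}\mu_v,\qquad E=1-\Phi+D,\qquad
\boxed{\Lambda=2E+\max_v(\mu_v-\mu_v^\star).}
$$

**Proposition 2** (Explicit Lyapunov function)**.** *On $\mathcal S$ we have $\Lambda\ge2E\ge0$, and $\Lambda$ vanishes exactly at $s^\star$. It is nonincreasing along every trajectory that starts with $E\le1/4$.*

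Each mass grows at rate at most $\delta=1/\Phi-1$, while $E$ falls at rate at least $\delta/2$. Thus no vertex can gain more than twice the initial value of $E$. Appendix B proves both estimates. Completeness of the support enters them only through the fact that every gap has a dormant endpoint.

## 5 RELATED WORK

**The original classification.** The theorem and setting are due to DR, whose Appendices F and G contain the only earlier proof we know. For instability, it expresses the Jacobian through a path covariance, transfers the spectrum to an operator on path observables, and derives an explained-variance formula. It then identifies two Markov path laws and tests an observable depending on one layer. We borrow the choice of a single layer, but need none of the other steps. The bound $\Phi\le1$ also appears in DR; we use a vertexwise version that records missing edges.

**Stability of analytic gradient flows.** DR obtains stability from the Łojasiewicz inequality. Absil and Kurdyka (2006) show that local minimizers are stable under gradient descent for analytic functions, and that this can fail for smooth ones. We keep the classical idea of bounding displacement by the decrease of a function. Our computation takes more lines than citing the inequality, but it removes that substantial theorem from the proof and gives constants independent of the graph.

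**Perturbations of constant value.** Shifting mass without lowering an objective is familiar from Motzkin and Straus (1965). Laurent and von Brecht (2018) use output-preserving perturbations to obtain additional optimality conditions in deep linear networks. Appendix A is an infinitesimal argument of this kind. It writes the dynamics as a gradient in the metric of Shahshahani (1979), as DR also does.

**Deep linear dynamics.** Our forward and backward path sums are those of backpropagation. The expression $m\Phi^{2-2/m}$ in Appendix B is the rate factor known for balanced, fully connected networks (Arora et al., 2018). Kumar and Haupt (2024) characterize rank-one stationary points of a related norm-constrained problem. Shi et al. (2022) study specialization among parallel pathways, and Kim and Lee (2026) show that large steps can reverse it.

## 6 CONCLUSION

Chain collapse follows from two elementary observations. Dependence between adjacent layers produces an unbalanced direction of constant potential, and hence instability. Near independent layers, the productivity deficit plus the dormant mass bounds all later drift. Both apply at every depth and on every face of the routing polytope.

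## A A LINE OF CONSTANT POTENTIAL

*Proof of Proposition 1.* Let $s$ be a fixed point with support $H$. The tangent space $T\subset\mathbb R^H$ of its active face consists of the balanced vectors with zero source outflow. On the whole orthant $\mathbb R_{>0}^H$, put

$$
G=2\log\Phi-\sum_es_e,\qquad\text{so that}\qquad u_e-s_e=s_e\frac{\partial G}{\partial s_e}.
$$

At the fixed point $\nabla G=0$. The Jacobian of $u-s$ is therefore $J=\operatorname{diag}(s)K$, where $K$ is the Hessian of $G$. Since $u$ is always a unit flow, its derivative $I+J$ maps all of $\mathbb R^H$ into $T$.

Choose a pair with $s_{pq}\ne\mu_p\mu_q$. Both vertices are hidden, since (2) is automatic at the source and sink. On the layer of $p$, set $g(v)=\mathbf 1_{v=p}-\mu_p$, so that $\sum_v\mu_vg(v)=0$. Let $\xi_e=g(v)s_e$ if $e$ enters or leaves a vertex $v$ of this layer, and let $\xi_e=0$ otherwise.

For small $\varepsilon$, passing from $s$ to $s+\varepsilon\xi$ multiplies the weight of each path through $v$ by $1+\varepsilon g(v)$. Because $u=s$, these paths carry a fraction $\mu_v$ of $\Phi$, so $\Phi$ is unchanged. Also $\sum_e\xi_e=2\sum_v\mu_vg(v)=0$. Thus $G$ is constant along this line, and

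$$
\xi^{\mathsf T}K\xi=0.
$$

At $q$, the vector $\xi$ has outflow zero and inflow $\sum_vg(v)s_{vq}=s_{pq}-\mu_p\mu_q\ne0$. Hence $\xi\notin T$, whereas $\xi+J\xi\in T$. It follows that

$$
K\xi\ne0.
$$

A semidefinite matrix cannot satisfy both displays, so $K$ has a positive eigenvalue. So does $\operatorname{diag}(s)^{1/2}K\operatorname{diag}(s)^{1/2}$, which is similar to $J$. Finally, if $J\eta=\lambda\eta$ with $\lambda>0$, then $\eta=(I+J)\eta/(1+\lambda)\in T$. □

## B THE LYAPUNOV ESTIMATE

*Proof of Proposition 2.* Let $a_v$ be the sum of weight products over paths from the source to $v$, and $b_v$ the corresponding sum from $v$ to the sink. Empty paths have weight one. Then $\partial\Phi/\partial x_{pq}=a_pb_q$ on edges, and $\Phi=\sum_{v\in\mathcal V_\ell}a_vb_v$ for each $\ell$.

*Path sums.* Cauchy–Schwarz gives $a_q^2=(\sum_{p\to q}x_{pq}a_p)^2\le\mu_q\sum_{p\to q}a_p^2$. By induction from the source, and symmetrically from the sink,

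$$
a_q^2\le\mu_q\sum_{p\to q}\mu_p\le\mu_q,\qquad
b_p^2\le\mu_p\sum_{p\to q}\mu_q\le\mu_p, \tag{3}
$$

for $q$ other than the source and $p$ other than the sink. Taking $q$ to be the sink gives $\Phi\le1$. Hence $\delta=1/\Phi-1\ge0$ and $E\ge0$. The source has $\mu_v=\mu_v^\star$, so $\Lambda\ge2E$.

*The zero of $\Lambda$.* At $s^\star$, each path has weight equal to the product of its vertex masses. Summing layer by layer gives $\Phi=1$, and so $\Lambda=0$. Conversely, $\Lambda=0$ forces $\Phi=1$ and $\mu\le\mu^\star$. Since layers have total mass one, $\mu=\mu^\star$. Summing over the pairs between two consecutive layers and using (3),

$$
\sum_{pq}\big(x_{pq}-\sqrt{\mu_p\mu_q}\big)^2
=2-2\sum_{pq}\sqrt{\mu_p}\,x_{pq}\sqrt{\mu_q}
\le2-2\sum_{pq}a_px_{pq}b_q=2-2\Phi=0.
$$

Thus $s=s^\star$.

*Growth of masses.* For hidden $v$, let $n_v$ be the total mass of the vertices that form a gap with $v$, on either side. By (3), $2a_vb_v\le a_v^2+b_v^2\le\mu_v(2-n_v)$. Summing $\dot s=u-s$ over the edges leaving $v$ gives

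$$
\dot\mu_v=\frac{a_vb_v}{\Phi}-\mu_v\le\delta\mu_v-\frac{\mu_vn_v}{2\Phi}.
$$

The source and sink masses are constant. With $N=\sum_{v\text{ dormant}}\mu_vn_v$, we obtain

$$
\dot\mu_v\le\delta\quad\text{for all }v,\qquad \dot D\le\delta D-\frac{N}{2\Phi}. \tag{4}
$$

*Growth of productivity.* Every gap has a dormant endpoint, so (3) gives $\sum_{\text{gaps}}a_p^2b_q^2\le\sum_{\text{gaps}}\mu_p\mu_q\le N$. Put $A_\ell=\sum_{v\in\mathcal V_\ell}a_v^2$ and $B_\ell=\sum_{v\in\mathcal V_\ell}b_v^2$. Then $A_0=B_m=1$, and $A_\ell B_\ell\ge\Phi^2$ by Cauchy–Schwarz. The arithmetic–geometric mean inequality yields

$$
\|\nabla_x\Phi\|^2+N\ \ge\ \sum_{\text{pairs}}a_p^2b_q^2
=\sum_{\ell=1}^mA_{\ell-1}B_\ell
\ \ge\ m\Phi^{2-2/m}\ \ge\ m\Phi^2+2\Phi^2(1-\Phi).
$$

The last step bounds the convex function $\Phi^{-2/m}$ by its tangent at $1$. Since $\Phi$ is homogeneous of degree $m$ in $x$, equation (1) gives $2\Phi\dot\Phi=\|\nabla_x\Phi\|^2-m\Phi^2$. Therefore

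$$
\dot\Phi\ge\delta\Phi^2-\frac{N}{2\Phi}. \tag{5}
$$

*Cancellation.* The terms containing $N$ in (4) and (5) cancel in $\dot E=\dot D-\dot\Phi$. Using $\Phi^2\ge2\Phi-1$ and $D\ge0$,

$$
\dot E\le-(\Phi^2-D)\,\delta\le-(1-2E)\,\delta.
$$

A trajectory that starts with $E\le1/4$ therefore keeps $E\le1/4$ and satisfies $2\dot E\le-\delta$. By (4), each $2E+\mu_v-\mu_v^\star$ is nonincreasing, and so is their maximum $\Lambda$. □

## C THE CLASSIFICATION

*Proof of Theorem 1.* Let $s^\star$ be a product state. By Proposition 2, the sets $\{\Lambda<\varepsilon\}$ with $0<\varepsilon\le1/2$ are forward-invariant neighborhoods of $s^\star$ in $\mathcal S$. By compactness they shrink to $s^\star$ as $\varepsilon\to0$. Hence $s^\star$ is fixed and stable. Appendix B showed that $\Phi=1$, and (2) gives $\mathcal F=0$. In each layer, all vertices of positive mass have the same neighbors in the support, so merging them leaves a chain.

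Any other fixed point has an expanding direction by Proposition 1. If it is not stationary for the weight equation, it is not stable. If it is stationary, then $\partial\Phi/\partial x_e=0$ there for every $e\notin H$. These polynomials have nonnegative coefficients, so they vanish throughout the active face. The weight flow on that face is thus the smooth system $\dot s=u-s$. An equilibrium of a $C^1$ system is unstable whenever its Jacobian has an eigenvalue with positive real part (Khalil, 2002, Theorem 4.7). The fixed point is therefore unstable. □
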